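# Exact Facet Conditions for Weighted (α, β)-Inequalities of the Edge-Weighted Clique Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P_C(b)$ be the convex hull of the node and edge incidence vectors of the cliques of $K_n$ with at most $b$ nodes. Macambira and de Souza gave sufficient conditions for their $(\alpha,\beta)$-inequalities to define facets of this polytope. These are the Boros–Hammer inequalities with node weights in $\{0,\pm1\}$. We allow integer weights of any size, provided that at least three are nonzero and that every integer strictly between $0$ and a weight occurs at least four times. For this class and every $2\le b\le n$, we determine exactly which inequalities define facets. The answer consists of two closed-form conditions, with two explicit exceptional families. It settles the $(\alpha,\beta)$-inequalities on three or more nodes, and it yields at least $n!/24^{n/4}$ facets whenever $b\ge4$. The criterion fails if "four times" is replaced by "three times". For unrestricted weights given in binary, we prove that recognizing the facet defining inequalities is NP-complete, already for the Boolean Quadric Polytope.

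**Key Words:** Edge-Weighted Cliques, Facets, Boolean Quadric Polytope, Boros–Hammer Inequalities, Hypermetric Inequalities

## 1 Introduction

Consider the complete graph $K_n=(V,E)$ with a profit on each edge. The Maximum Edge-Weighted Clique Problem asks for a most profitable clique with at most $b$ nodes. Its formulation with node and edge variables leads to the polytope $\mathcal P_C(b)$. The case $b=n$ is the Boolean Quadric Polytope $\mathcal P_B$ of Padberg [11].

Park, Lee and Park [12] determined when the clique and cut inequalities of [11] define facets of $\mathcal P_C(b)$. Macambira and de Souza [9] placed both families in the class of $(\alpha,\beta)$-inequalities. Such an inequality depends on disjoint node sets $S,T$ and on integers $\alpha=\beta+1$. Their main theorem says that it defines a facet if $\beta\ge1$, $|T|\ge\alpha+1$ and $\alpha\le b-4$. Other families of inequalities for $\mathcal P_C(b)$ are studied in [6], [8], [10] and [14].

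Boros and Hammer [2] introduced a much larger class of valid inequalities for $\mathcal P_B$, with an arbitrary integer weight on each node. The $(\alpha,\beta)$-inequalities are those with weights in $\{0,\pm1\}$; see also [13] for related facets of $\mathcal P_B$. The Boros–Hammer class contains the images of the hypermetric inequalities of the cut cone. Deza and Laurent [4], [5, Chapter 28] characterized several families of hypermetric facets, in particular families where all negative coefficients, with at most one exception, equal $-1$. Boros and Lari [3] derived from their work an exact facet condition for a class of inequalities of $\mathcal P_B$. Avis and Ito [1] note that no characterization of all hypermetric facets is known. None of these results involves a cardinality bound. To our knowledge, no exact criterion in terms of $b$ has been given for Boros–Hammer inequalities with unboundedly many different weights.

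We give such a criterion in Theorem 3.1. It applies when at least three weights are nonzero and each integer strictly between $0$ and a weight occurs at least four times. If $\alpha$ is at least the sum of the two largest positive weights, the negative weights may even be arbitrary. For $(\alpha,\beta)$-inequalities, the theorem replaces the bound $\alpha\le b-4$ by $\alpha\le b-1-\min\{|S|,2\}$, which is exact unless $T=V$. The larger gain is in scope: for each $b\ge4$ we obtain $n^{(1-o(1))n}$ facets, while at most $n3^n$ come from $(\alpha,\beta)$-inequalities. We also show that, unless P = NP, no polynomial-time criterion covers all weights.

Section 2 fixes notation and recalls known results. Section 3 proves the criterion and its consequences. Section 4 treats unrestricted weights, and Section 5 concludes.

## 2 The Polytope and Known Results

Throughout, $n\ge3$ and $2\le b\le n$. A set $X\subseteq V$ is *feasible* if $|X|\le b$. Its incidence vector $(x,y)$ has $x_i=1$ for $i\in X$, $x_i=0$ otherwise, and $y_{ij}=x_ix_j$. The polytope $\mathcal P_C(b)$ is the convex hull of the incidence vectors of the feasible sets.

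We identify an affine function of $(x,y)$ with a multilinear polynomial in $x$ of degree at most two, which we call a *quadratic*. Products are always reduced by $x_i^2=x_i$, and $g(X)$ denotes the value of $g$ at the incidence vector of $X$.

A quadratic is determined by its values on the sets with at most two nodes. Hence $\mathcal P_C(b)$ is full-dimensional, and the usual facet test takes the following form.

**Proposition 2.1** *Let $f$ be a nonzero quadratic that is nonnegative on the feasible sets. Call a feasible set $X$ a root if $f(X)=0$. Then $f\ge0$ defines a facet of $\mathcal P_C(b)$ if and only if every quadratic vanishing on the roots is a multiple of $f$.*

The result we improve is the following. Statement numbers for [9] refer to the technical report.

**Proposition 2.2** ([9, Theorem 3.2]) *Let $S,T\subseteq V$ be disjoint, and let $\alpha=\beta+1$ with $\beta$ a positive integer. If $|T|\ge\alpha+1$ and $\alpha\le b-4$, then the $(\alpha,\beta)$-inequality*

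$$\sum_{e\in E(S:T)}y_e-\sum_{e\in E(S)}y_e-\sum_{e\in E(T)}y_e-\alpha\sum_{i\in S}x_i+\beta\sum_{i\in T}x_i\le\tfrac12\alpha\beta\tag{1}$$

*defines a facet of $\mathcal P_C(b)$.*

Here $E(S:T)$ is the set of edges between $S$ and $T$, and $E(S)$ is the set of edges within $S$. Our proofs do not use Proposition 2.2.

## 3 Generalization of the (α, β)-Inequalities

### 3.1 Validity and Necessary Conditions

Let $w\in\mathbb Z^V$ be a vector of node weights, and write $w(X)=\sum_{i\in X}w_i$. From now on, $\beta$ is an integer and $\alpha=\beta+1$.

**Proposition 3.1** (Boros and Hammer [2]) *The **weighted $(\alpha,\beta)$-inequality***

$$\sum_{i\in V}\tfrac12w_i(\alpha+\beta-w_i)\,x_i-\sum_{i<j}w_iw_j\,y_{ij}\le\tfrac12\alpha\beta\tag{2}$$

*is valid for $\mathcal P_C(b)$. Its roots are the feasible sets of weight $\beta$ or $\alpha$.*

**Proof:** The slack at $X$ is $f(X)=\frac12(w(X)-\beta)(w(X)-\alpha)$, half the product of two consecutive integers. □

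Giving weight $1$ to $T$, weight $-1$ to $S$ and weight $0$ to the other nodes produces (1). Replacing $(w,\alpha,\beta)$ by its *mirror image* $(-w,-\beta,-\alpha)$ leaves (2) unchanged.

Let $p_1\ge p_2\ge\cdots$ be the positive weights, and let $q_1\ge q_2\ge\cdots$ be the absolute values of the negative weights. Both sequences are listed with multiplicity and continued by zeros. Define

$$h_b(w)=\min\Big\{\sum_{i=1}^{b-2}p_i-q_1-q_2,\quad\sum_{i=2}^{b}p_i-q_1,\quad\sum_{i=3}^{b+2}p_i\Big\}.$$

Our criterion is

$$\beta\le h_b(w)\qquad\text{and}\qquad-\alpha\le h_b(-w).\tag{3}$$

The exceptions are the following two cases, each understood to include its mirror image.

- **(E1)** All nodes have weight $1$, and $\alpha=b\le n-1$.
- **(E2)** $b=3$, $\alpha=2$, and the nonzero weights are one $2$, one $-1$ and at least four $1$'s.

**Proposition 3.2** *Suppose that $w$ has at least three nonzero entries and that (2) defines a facet of $\mathcal P_C(b)$. Then (3) or (E1) holds.*

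**Proof:** Suppose (3) fails. After taking the mirror image if necessary, $\beta>h_b(w)$. Order the nodes by weight. Let $u,u'$ be the lightest and second lightest nodes, and $v,v'$ the heaviest and second heaviest. Let $s$ be the number of negative weights, and put $\sigma=\sum_ix_i$. Choose $g$ from the first applicable row of the table.

| $\beta$ is larger than | Case | $g$ |
|---|---|---|
| $p_3+\dots+p_{b+2}$ | any $s$ | $(1-x_v)(1-x_{v'})$ |
| $p_2+\dots+p_b-q_1$ | $s\ge1$ | $x_u(1-x_v)$ |
| $p_2+\dots+p_b$ | $s=0$ | $(b-\sigma)(1-x_v)$ |
| $p_1+\dots+p_{b-2}-q_1-q_2$ | $s\ge2$ | $x_ux_{u'}$ |
| $p_1+\dots+p_{b-2}-q_1$ | $s=1$ | $x_u(b-\sigma)$ |
| $p_1+\dots+p_{b-2}$ | $s=0$ | $(b-\sigma)(b-1-\sigma)$ |

In each row, a feasible set with $g\ne0$ has weight at most the number in the first column. So $g$ vanishes on all roots, and it is a nonzero multiple of the slack $f$.

The degree-two terms of $f$ form a graph that contains a triangle. In the first five rows those of $g$ form a star, so we are in the last row. Then all products $w_iw_j$ are equal and nonzero, and all weights equal some $c>0$. It follows that
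$$(c\sigma-\beta)(c\sigma-\alpha)=c^2(\sigma-b+1)(\sigma-b)\qquad(\sigma=0,\dots,n).$$
Comparing zeros gives $c=1$ and $\alpha=b$. Since the first row did not apply, $b-1=\beta\le n-2$. This is (E1). □

### 3.2 Cliques of Fixed Size

To prove sufficiency we pass to sets of one fixed size, where complementation is available as an additional symmetry.

A *configuration* $\mathcal C=(W,w,k,\beta)$ consists of a set $W$ of $N$ nodes, integer weights $w$, and integers $\beta$ and $0\le k\le N$. Its *roots* are the $k$-subsets of weight $\beta$ or $\beta+1$. Write the weights in both orders,
$$a_1\le\dots\le a_N,\qquad z_1\ge\dots\ge z_N,\qquad z_i=a_{N+1-i}.$$
We call $\mathcal C$ *steady* if each integer strictly between $a_1$ and $z_1$ is the weight of at least four nodes. Removing a lightest or a heaviest node preserves this property.

For $d\in\{0,1,2\}$, a *$d$-form* is a homogeneous multilinear polynomial of degree $d$ in the variables $x_i$, $i\in W$. Let $\nu_d(\mathcal C)$ be the dimension of the space of $d$-forms that vanish on all roots. Thus $\nu_0(\mathcal C)=0$ means that a root exists.

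The first lemma is a special case of Gottlieb's theorem on inclusion matrices [7].

**Lemma 3.1** *Let $d\in\{1,2\}$ and $d\le k\le N-d$. Every polynomial of degree at most $d$ agrees on the $k$-subsets of $W$ with exactly one $d$-form.*

**Proof:** Existence follows from the identities $k=\sum_ix_i$ and $(k-1)x_i=\sum_{j\ne i}x_ix_j$.

For uniqueness, let a $d$-form vanish on all $k$-sets, and compare its values on $A\cup\{i\}$ and $A\cup\{j\}$. If $d=1$, all coefficients are equal, hence zero. If $d=2$ and the coefficients are $c_{ij}$, we obtain $\sum_{l\in A}(c_{il}-c_{jl})=0$ for every $(k-1)$-subset $A$ of $W\setminus\{i,j\}$. The case $d=1$ gives $c_{il}=c_{jl}$. Again all coefficients are equal, hence zero. □

For $v\in W$, put
$$\mathcal C\setminus v=(W\setminus\{v\},w,k,\beta),\qquad\mathcal C/v=(W\setminus\{v\},w,k-1,\beta-w_v).$$
Suppose that $g_0+x_vg_1$ vanishes on the roots of $\mathcal C$, where $g_0$ and $g_1$ do not involve $x_v$. Then $g_0$ vanishes on the roots of $\mathcal C\setminus v$. If $g_0=0$, then $g_1$ vanishes on the roots of $\mathcal C/v$. This standard lifting argument (cf. [5, Section 26.5]) gives

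$$\nu_d(\mathcal C)\le\nu_d(\mathcal C\setminus v)+\nu_{d-1}(\mathcal C/v).\tag{4}$$

We call $\mathcal C$ *$d$-free* if $d\le k\le N-d$ and the following holds for all disjoint $I,O\subseteq W$ with $|I|+|O|=d$: among the $k$-sets containing $I$ and avoiding $O$, some set has weight at least $\beta$ and some set has weight at most $\beta+1$. If $\mathcal C$ is $d$-free and $d\ge1$, then every $\mathcal C/v$ is $(d-1)$-free.

For $i\le k$ and $j\le N-k$, define
$$U(i,j)=\sum_{l=1}^{i}a_l+\sum_{l=j+1}^{j+k-i}z_l,\qquad D(i,j)=\sum_{l=1}^{i}z_l+\sum_{l=j+1}^{j+k-i}a_l.$$

**Lemma 3.2** *Let $d\le k\le N-d$. Then $\mathcal C$ is $d$-free if and only if $U(i,j)\ge\beta$ and $D(i,j)\le\beta+1$ whenever $i+j=d$.*

**Proof:** Fix an ordering of the nodes by weight. Given $|I|=i$ and $|O|=j$, a heaviest $k$-set $Y$ containing $I$ and avoiding $O$ consists of $I$ and the $k-i$ heaviest nodes outside $I\cup O$. Let $X$ be this set when $I$ consists of the $i$ lightest nodes and $O$ of the $j$ heaviest. Then $w(X)=U(i,j)$.

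We claim that, for each $r$, the set $Y$ contains at least as many of the $r$ heaviest nodes as $X$ does.

- If $r\le N-i$, then $X$ contains $\min\{\max(r-j,0),k-i\}$ of them. The set $Y$ contains either all those outside $O$ or at least $k-i$ of them.
- If $r>N-i$, then $X$ contains $k-(N-r)$ of them, which is the minimum over all $k$-sets.

Hence $w(Y)\ge w(X)$, which proves the assertion about $U$. Negating the weights gives the assertion about $D$. □

The next proposition is the central step.

**Proposition 3.3** *Let $\mathcal C$ be steady and $d$-free.*

*(i) If $d\in\{0,1\}$, then $\nu_d(\mathcal C)=0$.*

*(ii) If $d=2$, then $\nu_2(\mathcal C)\le1$, provided that $z_1-a_1\le2$ in the case $\min\{k,N-k\}=3$.*

**Proof:** Steadiness gives

$$a_j-a_i\le1\quad\text{and}\quad z_i-z_j\le1\qquad\text{whenever }j\le i+4.\tag{5}$$

We can move from the lightest $k$-set to the heaviest by repeatedly replacing a node with its successor in the ordering. Each step adds $0$ or $1$ to the weight. This proves the case $d=0$.

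We next treat $d=1$ and then $d=2$, each by induction on $N$. Complementing all sets replaces $(k,\beta)$ by $(N-k,\,w(W)-\beta-1)$. This preserves the hypotheses, and by Lemma 3.1 it preserves $\nu_d$. So we may assume $N\ge2k$. Together with (5), this gives

$$a_i\le z_j\ \text{ if }i+j\le2k+1,\qquad a_i\le z_j+1\ \text{ if }i+j\le2k+5.\tag{6}$$

If $k=d$, then $d$-freeness makes every $k$-set a root, and $\nu_d(\mathcal C)=0$ by Lemma 3.1. So let $k\ge d+1$.

For a lightest or heaviest node $v$, the configuration $\mathcal C/v$ is steady and $(d-1)$-free. By (4) and the result for $d-1$,

$$\nu_d(\mathcal C)\le\nu_d(\mathcal C\setminus v).\tag{7}$$

The proviso in (ii) passes to $\mathcal C\setminus v$. This is clear for $k=3$. For $k\ge4$ it matters only when $(N,k)=(8,4)$, and a steady configuration with $z_1-a_1\ge3$ has at least ten nodes. Hence the induction hypothesis finishes the proof if deleting a lightest or a heaviest node preserves $d$-freeness.

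Assume that neither deletion does. Put $U_i=U(i,d+1-i)$ and $D_i=D(i,d+1-i)$ for $0\le i\le d$. Deleting a heaviest node replaces $U(i,j)$ by $U(i,j+1)$ and does not increase $D(i,j)$. Deleting a lightest node has the symmetric effect. By Lemma 3.2, there are $i,j\in\{0,\dots,d\}$ with

$$D_i\ge\beta+2\quad\text{and}\quad U_j\le\beta-1,\qquad\text{so that}\quad D_i-U_j\ge3.\tag{8}$$

Replacing $(w,\beta)$ by $(-w,-\beta-1)$ exchanges $D_i-U_j$ with $D_j-U_i$. We may therefore assume $i\le j$. The estimates below use (5) and (6) term by term. In each of them, every term under a summation sign is nonpositive.

**Case 1: $d=1$.** Here $k\ge2$, and
$$\begin{aligned}
D_1-U_1&=(z_1-z_2)+(a_2-a_1)+\textstyle\sum_{l=3}^{k}(a_l-z_l)\le2,\\
D_0-U_0&=(a_{k+1}-z_{k+2})+(a_{k+2}-z_{k+1})+\textstyle\sum_{l=3}^{k}(a_l-z_l)\le2,\\
D_0-U_1&=(a_3-a_1)+(a_{k+2}-z_k)+\textstyle\sum_{l=4}^{k+1}(a_l-z_{k+3-l})\le2.
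\end{aligned}$$
This contradicts (8) and proves (i).

**Case 2: $d=2$, $k\ge4$ and $(i,j)\ne(1,2)$.** Now
$$\begin{aligned}
D_2-U_2&=(z_1-z_3)+(a_3-a_1)+\textstyle\sum_{l=4}^{k-1}(a_l-z_l)\le2,\\
D_1-U_1&=(z_1-z_3)+(a_3-a_1)+\textstyle\sum_{l=4}^{k+1}(a_l-z_{k+5-l})\le2,\\
D_0-U_0&=(a_{k+2}-z_{k+3})+(a_{k+3}-z_{k+2})+\textstyle\sum_{l=4}^{k+1}(a_l-z_{k+5-l})\le2,\\
D_0-U_1&=(a_4-a_1)+(a_{k+3}-z_{k+1})+\textstyle\sum_{l=5}^{k+2}(a_l-z_{k+5-l})\le2,\\
D_0-U_2&=(a_4-a_1)+(a_5-a_2)+\textstyle\sum_{l=6}^{k+3}(a_l-z_{k+5-l})\le2.
\end{aligned}$$
This again contradicts (8).

**Case 3: $d=2$, $k=3$ and $(i,j)\ne(1,2)$.** Using also $z_1-a_1\le2$, we get
$$\begin{aligned}
D_2-U_2&=z_1-a_1\le2,\\
D_1-U_1&=(z_1-a_1)+(a_3-z_4)+(a_4-z_3)\le2,\\
D_0-U_1&=(a_5-a_1)+(a_6-z_4)+(a_4-z_3)\le2,\\
D_0-U_2&=(a_4-a_1)+(a_6-a_2)+(a_5-z_2)\le2,\\
D_0-U_0&=(a_4-z_4)+(a_5-z_6)+(a_6-z_5)\le3.
\end{aligned}$$
So (8) forces equality in the last line and $\beta=U_0+1$. In particular $a_4>z_4$, which requires $N=6$. By (5), the weights are $c,c,c,c+1,c+1,c+1$ for some $c$, and $\beta=3c+1$.

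After a heaviest node is deleted, all $3$-subsets of the remaining five nodes but one are roots. Lemma 3.1 and (7) give $\nu_2(\mathcal C)\le1$.

**Case 4: $d=2$ and $(i,j)=(1,2)$.** For all $k\ge3$,
$$D_1-U_2=(z_1-z_2)+(a_3-a_1)+(a_4-a_2)+\sum_{l=5}^{k+1}(a_l-z_{k+4-l})\le3.$$
By (8), equality holds and $\beta=U_2+1$. Hence $z_1=z_2+1$, and (5) gives $a_1=a_2=c-1$ and $a_3=a_4=c$ for some $c$.

We claim that $z_2=c$. For $k=3$ this follows from $z_1-a_1\le2$. For $k\ge4$, equality gives $a_l=a_{l+N-k-3}$ for $5\le l\le k+1$. Since $N-k-3\ge1$, we get $a_5=\dots=a_{N-2}=z_3$. Moreover, (5) gives $a_5=c$ and $z_3=z_2$. This proves the claim.

Thus the weights are $c-1,c-1,c,\dots,c,c+1$, and $\beta=kc-1$. Steadiness gives $N\ge7$, and with $N\ge2k$ we obtain $N\ge k+4$. Let $u,u'$ be the two lightest nodes and $v$ the heaviest. All $k$-subsets of $W\setminus\{u,v\}$ and of $W\setminus\{u',v\}$ are roots. By Lemma 3.1, a $2$-form vanishing on the roots of $\mathcal C\setminus v$ is a multiple of $x_ux_{u'}$. Now (7) gives $\nu_2(\mathcal C)\le1$. □

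### 3.3 The Facet Theorem

We return to $\mathcal P_C(b)$. Call $w\in\mathbb Z^V$ *steady above* if every integer $r$ with $0<r<p_1$ is the weight of at least four nodes. Call it *steady below* if $-w$ is steady above. No condition is placed on the multiplicity of $0$, $p_1$ or $-q_1$. In particular, every vector in $\{0,\pm1\}^V$ has both properties.

**Theorem 3.1** *Let $2\le b\le n$ and $\alpha=\beta+1$, and let $w\in\mathbb Z^V$ have at least three nonzero entries. Assume one of the following:*

*(A) $w$ is steady above and below;*

*(B) $w$ is steady above and $\alpha\ge p_1+p_2$.*

*Outside the cases (E1) and (E2), inequality (2) defines a facet of $\mathcal P_C(b)$ if and only if*
$$\beta\le h_b(w)\qquad\text{and}\qquad-\alpha\le h_b(-w).$$
*In case (E1) it defines a facet, and in case (E2) it does not.*

**Proof:** Necessity is Proposition 3.2. For sufficiency, assume that (3) holds and (E2) does not.

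Add $b+4$ new nodes of weight $0$ to $V$, obtaining a set $W$, and let $\mathcal C=(W,w,b,\beta)$. The intersections of the $b$-subsets of $W$ with $V$ are exactly the feasible sets. By Lemma 3.1, each quadratic on $V$ agrees on these $b$-subsets with a unique $2$-form on $W$. This linear map is injective. It sends quadratics vanishing on the roots of (2) to forms vanishing on the roots of $\mathcal C$. By Proposition 2.1, it suffices to prove $\nu_2(\mathcal C)\le1$.

For $l\le b+4$ we have $z_l=p_l$ and $a_l=-q_l$. Therefore
$$\min_{i+j=2}U(i,j)=h_b(w),\qquad\max_{i+j=2}D(i,j)=-h_b(-w).$$
By (3) and Lemma 3.2, $\mathcal C$ is $2$-free.

**Claim 1.** Under (A), $\nu_2(\mathcal C)\le1$.

*Proof.* The configuration is steady and $|W|-b>3$. So Proposition 3.3 applies unless $b=3$ and $z_1-a_1\ge3$. For $b=3$, being $2$-free implies

$$z_1+z_2+a_1-1\le\beta\le a_1+a_2+z_1,\qquad\text{and hence}\quad z_2-a_2\le1.\tag{9}$$

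If also $z_1-a_1\ge3$, then (5) gives $z_1-z_2=z_2-a_2=a_2-a_1=1$. The extreme weights then occur only once, so $0\in\{a_2,z_2\}$. Up to the mirror image, $a_2=0$. The nonzero weights are now those of (E2), and (9) gives $\beta=1$. This case was excluded.

**Claim 2.** Under (B), $\nu_2(\mathcal C)\le1$.

*Proof.* Let $W^+$ be the set of nodes of $W$ with nonnegative weight. The configuration $\mathcal C^+=(W^+,w,b,\beta)$ is steady. For $i+j=2$, its values $U(i,j)$ are at least $h_b(w)\ge\beta$, and its values $D(i,j)$ are at most $p_1+p_2\le\alpha$. So it is $2$-free. If $b=3$, then (9) applied to $\mathcal C^+$ gives $p_2\le1$, and hence $p_1\le2$. Proposition 3.3 therefore gives $\nu_2(\mathcal C^+)\le1$.

It remains to show that a $2$-form $g$ is zero if it vanishes on the roots of $\mathcal C$ and has no term inside $W^+$.

Let $w_u<0$, and consider the configuration $(W^+,w,b-1,\beta-w_u)$. By (3), both $U(1,0)=p_1+\dots+p_{b-2}$ and $U(0,1)=p_2+\dots+p_b$ are at least $\beta-w_u$. Both $D(1,0)=p_1$ and $D(0,1)=0$ are at most $\alpha-w_u$. So this configuration is $1$-free. Adding $u$ to any of its roots gives a root of $\mathcal C$. By Proposition 3.3(i), all coefficients of $g$ between $u$ and $W^+$ vanish.

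Finally, let $u\ne u'$ both have negative weight. By (3) and (B),
$$0\le\beta-w_u-w_{u'}\le p_1+\dots+p_{b-2}.$$
So $(W^+,w,b-2,\beta-w_u-w_{u'})$ is $0$-free and has a root $A$. Evaluating $g$ at $A\cup\{u,u'\}$ shows that the coefficient of $x_ux_{u'}$ vanishes. Thus $g=0$, which proves the claim.

It remains to treat the exceptions. In case (E1), the inequality has the same roots in $\mathcal P_C(b)$ as in $\mathcal P_C(n)$. Since $h_n(w)=n-2$ and $h_n(-w)=-2$, the part already proved shows that it defines a facet of $\mathcal P_C(n)$. By Proposition 2.1, it also defines a facet of $\mathcal P_C(b)$.

In case (E2), every root contains one or two nodes of positive weight. With $\tau=\sum_{w_i>0}x_i$, the nonzero quadratic $(\tau-1)(\tau-2)$ vanishes on all roots. It does not involve the node of weight $-1$, so it is not a multiple of the slack. □

The multiplicity four cannot be lowered to three. Take $n=b=5$, $w=(2,2,1,1,1)$ and $\alpha=4$. Then $h_5(w)=3$ and $h_5(-w)=-4$, so (3) holds. But there are only $14$ roots, seven of each weight, and a facet needs at least $15$.

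We now specialize the theorem to (1). Exchanging $S$ and $T$ if necessary, we may assume $\alpha\ge1$.

**Corollary 3.1** *Let $s=|S|$ and $t=|T|$, with $s+t\ge3$, and let $\alpha\ge1$. Inequality (1) defines a facet of $\mathcal P_C(b)$ if and only if $t\ge\alpha+1$, $\alpha+s\ge2$, and*
$$\alpha\le b-1-\min\{s,2\}\qquad\text{or}\qquad(T=V\text{ and }\alpha=b).$$

**Proof:** If $t\le1$, then $s\ge2$ and $h_b(w)<0\le\beta$. If $t\ge2$, then $h_b(w)=\min\{t-2,\ b-2-\min(s,2)\}$. In that case $h_b(-w)\ge-2$, and $h_b(-w)\ge-1$ exactly when $s\ge1$ and $b\ge3$. When $s\ge1$, the bound $b\ge3$ already follows from $0\le\beta\le h_b(w)$. So (3) gives the first alternative, and (E1) gives the second. □

This contains Proposition 2.2. The cases $s=0$ and $\alpha=1$ recover the results of [12] on clique and cut inequalities. The corollary also shows that the hypothesis $b\ge3$ in [9, Proposition 3.2], which concerns $\alpha=t-s$, is not sufficient on its own.

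**Corollary 3.2** *For $4\le b\le n$, Theorem 3.1 provides at least $n!/24^{n/4}$ distinct facets of $\mathcal P_C(b)$.*

**Proof:** Write $n=4\ell+r$ with $0\le r\le3$. Give each of the weights $1,\dots,\ell$ to four nodes, give weight $0$ to the others, and take $\alpha=2\ell$. Then $h_b(w)\ge2\ell$ and $h_b(-w)=-2\ell$, so (2) defines a facet. The products $w_iw_j$ determine such a vector $w$ up to scaling, so different assignments give different facets. There are $n!/(24^\ell r!)\ge n!/24^{n/4}$ assignments. □

For the Boolean Quadric Polytope the criterion simplifies.

**Corollary 3.3** *Let $w$ have at least three nonzero entries, and assume (A) or (B). Put $P=\sum_ip_i$ and $Q=\sum_iq_i$, and let $\kappa$ be the sum of the two largest numbers $|w_i|$. Then (2) defines a facet of $\mathcal P_B$ if and only if $\kappa-Q-1\le\beta\le P-\kappa$.*

**Proof:** Neither exception occurs for $b=n$. The last two terms of $h_n(w)$ are $P-p_1-q_1$ and $P-p_1-p_2$. The first term is $P-q_1-q_2$ unless at least $n-1$ weights are positive. In that case, both the first term and $P-q_1-q_2$ are at least the minimum of the last two. Hence $h_n(w)=P-\kappa$, and likewise $h_n(-w)=Q-\kappa$. □

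## 4 Unrestricted Weights

The conditions of Theorem 3.1 can be checked by sorting the weights. Without a hypothesis on $w$, the question becomes hard.

**Theorem 4.1** *Given $w$ and $\beta$ in binary, it is NP-complete to decide whether (2) defines a facet of $\mathcal P_B=\mathcal P_C(n)$.*

**Proof:** If the slack $f$ is nonzero, a list of $n+\binom n2$ affinely independent roots is a certificate. So the problem is in NP.

We reduce from Subset Sum. After scaling and discarding items that are too large, the target $K$ and the items $c_1,\dots,c_r\le K$ are positive even integers. Let $M=2^\ell$ be the least power of two exceeding $K+1$, and put
$$L=(\ell+4)M,\qquad\beta=2L+K.$$
The node set consists of:

- one node of weight $c_i$ for each item;
- two nodes $u,v$ of weight $L$;
- a set $G$ divided into classes $G_*,G_0,\dots,G_\ell$ of $2\ell+16$ nodes each, with weight $M$ on $G_*$ and weight $M+2^j$ on $G_j$.

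This takes polynomial time. All weights in $G$ exceed $K+1$, and the items are even. So some root contains both $u$ and $v$ if and only if the Subset Sum instance is solvable. We show that this is also the condition for a facet.

**Claim 1.** If $|F|\le8$ and $\rho$ is an integer with $\ell M\le\rho\le\beta+1$, then $G\setminus F$ has a subset of weight $\rho$.

*Proof.* Write $\rho=aM+e$ with $0\le e<M$. Then $\ell\le a\le2\ell+8$. For each power $2^j$ in the binary expansion of $e$, take a node of $G_j\setminus F$. This uses at most $\ell$ nodes. Complete the set to $a$ nodes from $G_*\setminus F$.

An *exchange* is a pair $(I,O)$ of disjoint subsets of $G$ of equal weight, with at most two nodes each. Their common weight is at most $4M$. Besides the exchanges of two nodes within a class, we use the following *basic* exchanges:

- two nodes of $G_j$ against one node of $G_{j+1}$ and one of $G_*$, for $0\le j<\ell$;
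- one node of $G_\ell$ against two nodes of $G_*$.

Suppose that values $\lambda_*,\lambda_0,\dots,\lambda_\ell$ assigned to the classes balance the basic exchanges. Then $\lambda_j-\lambda_*=2^j(\lambda_0-\lambda_*)$ and $\lambda_*=M(\lambda_0-\lambda_*)$. So these values are proportional to the class weights.

**Claim 2.** Let $|F|\le4$ and $L\le\rho\le\beta$. An affine function of $(x_i)_{i\in G\setminus F}$ that vanishes on all sets of weight $\rho$ or $\rho+1$ is zero.

*Proof.* For an exchange $(I,O)$ in $G\setminus F$, Claim 1 gives a set $A$ of weight $\rho-w(I)$ that avoids $F\cup I\cup O$. Comparing $A\cup I$ with $A\cup O$ shows that the coefficients balance the exchange. So they are constant on classes and proportional to $w$. Both weights $\rho$ and $\rho+1$ occur, by Claim 1, and hence the function is zero.

Now let $g$ be any quadratic vanishing on the roots.

**Claim 3.** On subsets of $G$, the function $g$ is a multiple of $f$.

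*Proof.* For an exchange $(I,O)$, the difference $g(A\cup I)-g(A\cup O)$ is an affine function of $A\subseteq G\setminus(I\cup O)$. It is identically zero, by Claim 2 with $\rho=\beta-w(I)$. In particular, on subsets of $G$, the function $g$ is invariant under permutations within classes. So it equals a polynomial $\Phi(\xi)$ of degree at most two in the vector $\xi$ of class counts.

Let $\iota$ and $o$ be the count vectors of a basic exchange. The affine function $\Phi(\xi+\iota)-\Phi(\xi+o)$ vanishes on $\{0,1\}^{\ell+2}$, hence everywhere. A polynomial invariant under a translation is constant in that direction. The directions $\iota-o$ span the hyperplane orthogonal to the vector of class weights, by the calculation preceding Claim 2. Thus $\Phi$ is a polynomial of degree at most two in the total weight. It vanishes at $\beta$ and $\beta+1$, so it is a multiple of $f$.

After subtracting this multiple of $f$, we may assume that $g$ vanishes on all subsets of $G$. For a node $i\notin G$, apply Claim 2 with $\rho=\beta-w_i$ to the affine function $A\mapsto g(A\cup\{i\})$. It follows that the coefficients of $x_i$ and of $x_ix_j$, $j\in G$, vanish. For a pair $\{i,j\}\ne\{u,v\}$ outside $G$, we have $\beta-w_i-w_j\ge L$. By Claim 1, nodes of $G$ extend this pair to a root, so its coefficient vanishes too.

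Hence every quadratic vanishing on the roots lies in the span of $f$ and $x_ux_v$, which are linearly independent. By Proposition 2.1, (2) defines a facet exactly when some root contains both $u$ and $v$. □

Claim 1 supplies an explicit root of weight $\beta$. Complementing the variables of this root is a symmetry of $\mathcal P_B$, and it turns the inequality into one of the form (2) with $\beta=0$. Under the covariance map [5], these are the hypermetric inequalities. So it is also NP-complete to decide whether a hypermetric inequality, given in binary, defines a facet of the cut cone.

## 5 Conclusions

Under the hypotheses of Theorem 3.1, and apart from (E2), a weighted $(\alpha,\beta)$-inequality fails to define a facet of $\mathcal P_C(b)$ only when its roots satisfy one of the six elementary equations in the proof of Proposition 3.2. This gives the exact form of the theorem of Macambira and de Souza and extends it to a factorially large family.

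Theorem 4.1 limits any further extension, but its proof uses exponentially large weights. We leave open the classification of the facets whose weights fill an interval of integers, with some intermediate value occurring fewer than four times. We have not tested the new facets in a branch-and-cut algorithm.
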